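# Uncomputability of quantum energy-based function approximation in non-binary spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based reinforcement learning stores action values as negative free energies of a Boltzmann machine, and quantum Boltzmann machines have been proposed as a richer replacement for classical ones. On bit strings all of these models are universal. States and actions in control problems take more than two values, however, and universality is then lost. We ask how well machines of unlimited size can fit a finite table of values on such inputs. For deep Boltzmann machines the optimal error is computable, and a transverse field on the hidden units never lowers it. We prove that computability fails once the hidden units may also have $\sigma^x\sigma^x$ couplings. With three-valued inputs, it is undecidable whether the optimal error is zero or exceeds any prescribed constant. With real inputs, the optimal error is uncomputable already for one state variable and one action variable. Both thresholds are exact, since the error is computable for two-valued inputs and for a single real input. Consequently, no computable function bounds the number of hidden qubits needed for a near-optimal fit, whereas a classical machine needs at most one hidden unit per table entry. The proofs are self-testing arguments that use only free energies and assume no bound on the dimension or the weights.

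## I. Introduction

Energy-based models give quantum computers a natural role in reinforcement learning (RL). In the scheme of Sallans and Hinton [1], a state and an action are clamped on the visible units of a Boltzmann machine, and the negative free energy of the hidden units is read as the value of that pair. Crawford et al. [2] used a quantum Boltzmann machine (QBM) [3, 4] for this purpose. Jerbi et al. [5] placed these models in a common hybrid algorithm for large state and action spaces. Their simulations, one of which has continuous states, use classical networks. For quantum hardware they propose deep Boltzmann machines (DBMs) and semi-transverse QBMs, with the prospect that generalized models bring an advantage of their own. Schenk et al. [6] have since clamped continuous states and actions directly on a QBM.

What such machines can represent has mostly been studied on bit strings. There, even restricted Boltzmann machines are universal [7], so comparisons between models concern their size [8, 9]. On other inputs the negative free energy is constrained, for example by convexity, and there is an error floor that no number of hidden units removes. What is this floor for a quantum machine, and how many hidden units does it take to approach it?

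*Contributions.* We show that neither question has a computable answer, and we locate exactly where this begins. The table summarizes the status of the optimal error.

| Inputs | DBMs and semi-transverse QBMs | QBMs with $\sigma^x\sigma^x$ couplings |
|---|---|---|
| any number, two-valued | zero | zero |
| one real input | computable | equal to the classical error |
| any number, three-valued | computable | **undecidable for every constant gap** (Theorem 2) |
| two or more real inputs | computable | **uncomputable** (Theorem 3) |

The computable entries (Theorem 1) are assembled from known results: the Suzuki–Trotter mapping [2, 10], the description of classical free energies as log-sum-exp functions (studied as approximators in [11]), and Stahl's proof of the Bessis–Moussa–Villani conjecture [12]. The two bold entries are our main results.

Our source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ [13], in the graph-colouring form due to Harris [14] and to Culf and Mastel [15]. The closest earlier results are these and the undecidability of membership in sets of quantum correlations [16]. They concern measurement statistics, as does self-testing by contextuality [17]. The thermodynamic witness of [18] uses the response of a driven system, and the undecidability of the spectral gap [19] concerns a given Hamiltonian in an infinite-size limit.

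A table of free energies comes with no measurements, no separated parties and no energy scale. A machine could try to imitate the intended one using very large couplings to high-energy levels. Most of our work goes into showing that measurements can nevertheless be extracted from any machine that fits the table.

The remaining sections are arranged as follows. Sec. II fixes the models and tools. Sec. III treats the computable cases. Sec. IV proves the main results, and Sec. V discusses their scope. The Appendix contains three deferred proofs.

## II. Background & preliminaries

### A. Boltzmann machines as merit function approximators

**Models.** Let $v=(s,a)\in\mathbb R^d$ be the clamped input. A machine with $K$ hidden units has the Hamiltonian

$$-H(v)=f_0(v)+\sum_k f_k(v)\,\sigma^z_k+\sum_{k<l}w_{kl}\,\sigma^z_k\sigma^z_l+\sum_k\Gamma_k\,\sigma^x_k+\sum_{k<l}J_{kl}\,\sigma^x_k\sigma^x_l, \tag{1}$$

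where the $f_k$ are real affine functions. Its partition function is $Z(v)=\operatorname{Tr}e^{-H(v)}$, and its merit function is $M=\ln Z$.

We call the machine *classical* if $\Gamma=J=0$ and *semi-transverse* if $J=0$. Any connectivity is allowed, so these classes contain the DBMs and QBMs of [5] at every depth. The visible units stay classical in all cases.

**Tables.** A *table* is a function $Q:\mathcal X\to\mathbb R$ on a finite set $\mathcal X\subset\mathbb R^d$. It is the action-value function of the one-step environment with admissible pairs $\mathcal X$ and reward $Q$. Define

$$\mathrm{err}_q(Q)=\inf_{M}\ \max_{v\in\mathcal X}|M(v)-Q(v)|,$$

where $M$ ranges over machines (1) of all sizes. Define $\mathrm{err}_c(Q)$ in the same way for classical machines. Both are 1-Lipschitz in $Q$ for the maximum norm, and both are unchanged by invertible affine changes of the inputs.

A table given to an algorithm has rational points and rational values of $e^{Q}$. A quantity is *computable* if an algorithm can approximate it to any requested precision.

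**Pencils.** A *pencil* is an affine map $L(v)=A+\sum_jv_jB_j$ into the Hermitian matrices of some finite size. We write $Z(v)=\operatorname{Tr}e^{L(v)}$, $M=\ln Z$, and $\rho_v=e^{L(v)}/Z(v)$. Standard penalty constructions, given in the Appendix, show that the architecture (1) is no restriction.

**Lemma 1.** *The error $\mathrm{err}_q(Q)$ equals the infimum of the error over all pencils, and $\mathrm{err}_c(Q)$ equals the infimum over diagonal pencils. A diagonal pencil of size $K$ is approximated arbitrarily well on $\mathcal X$ by classical machines with $K$ hidden units.*

### B. Tools from matrix analysis

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, and $D$ for relative entropy. The Gibbs state of a Hermitian matrix $Y$ means $e^Y/\operatorname{Tr}e^Y$. The following facts are standard [20, 21].

Let $\rho$ be the Gibbs state of $Y$, let $X$ be Hermitian, and let $\omega$ be any state. The Gibbs variational principle gives

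$$\ln\operatorname{Tr}e^{Y+X}\ge\ln\operatorname{Tr}e^{Y}+\operatorname{Tr}\rho X, \tag{2}$$

$$\operatorname{Tr}\omega X\le D(\omega\|\rho)+\ln\operatorname{Tr}e^{\ln\rho+X}. \tag{3}$$

For a pencil, affinity of $L$ gives

$$D(\rho_v\|\rho_0)\le D(\rho_v\|\rho_0)+D(\rho_v\|\rho_{2v})=M(0)+M(2v)-2M(v). \tag{4}$$

We use the Golden–Thompson inequality $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}e^Xe^Y$. For positive semidefinite $X,Y$ and states $\rho,\sigma$ we also use

$$\|\sqrt X-\sqrt Y\|_{2p}^2\le\|X-Y\|_p\qquad(p=1,2), \tag{5}$$

$$e^{-D(\sigma\|\rho)/2}\le\operatorname{Tr}\sqrt\rho\sqrt\sigma\le\sqrt{1-\tfrac14\|\rho-\sigma\|_1^2}. \tag{6}$$

Finally, let $\exp[y_1,\dots,y_r]$ denote the divided difference of the exponential. In an eigenbasis of $Y$, with eigenvalues $y_k$, the coefficient of $u^r$ in $\operatorname{Tr}e^{Y+uX}$ for $r\ge1$ is

$$\frac1r\sum_{k_1,\dots,k_r}X_{k_1k_2}\cdots X_{k_rk_1}\exp[y_{k_1},\dots,y_{k_r}]. \tag{7}$$

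By Duhamel's formula and Hölder's inequality, its modulus is at most $\|X\|^r\operatorname{Tr}e^Y/r!$, also for non-Hermitian $X$.

### C. Quantum colourings

For a graph $G$ with vertex set $V$, let $I=V\times\{1,2,3\}$. Write $(x,c)\sim(y,c')$ if either $x=y$ and $c\ne c'$, or $xy$ is an edge and $c=c'$.

A *perfect colouring* is a family of rank-$m$ projections $(P_i)_{i\in I}$ on $\mathbb C^{3m}$, for some $m\geq1$, such that $P_iP_j=0$ whenever $i\sim j$.

A *$\delta$-colouring* is a family of positive semidefinite matrices $\xi_0$ and $(\xi_i)_{i\in I}$, of any common size, such that

$$\|\xi_0\|_2=1,\qquad\Big\|\xi_0-\sum_c\xi_{x,c}\Big\|_2\le\delta\ \ (x\in V),\qquad\operatorname{Tr}\xi_i\xi_j\le\delta\ \ (i\sim j).$$

The next lemma is derived from [13–15] in the Appendix.

**Lemma 2.** *There is an algorithm that maps a Turing machine to a graph $G$ and a rational $\delta\in(0,1)$ with the following property. If the machine halts, $G$ has a perfect colouring. Otherwise $G$ has no $\delta$-colouring.*

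## III. From transverse fields to general couplings

**Theorem 1** (Computable cases). *Let $Q$ be a table with $N$ entries.*

1. *The optimal error of semi-transverse machines equals $\mathrm{err}_c(Q)$.*
2. *The error $\mathrm{err}_c(Q)$ is computable, and classical machines with $N$ hidden units approach it.*
3. *If $\mathcal X\subseteq\{0,1\}^d$, then $\mathrm{err}_q(Q)=\mathrm{err}_c(Q)=0$.*
4. *If $d=1$, then $\mathrm{err}_q(Q)=\mathrm{err}_c(Q)$.*

*Proof.* (1) Conjugating by suitable $\sigma^z_k$, assume that all $\Gamma_k\ge0$. Then $-H(v)=Y(v)+X$, with $Y(v)$ diagonal and $X$ entrywise nonnegative. The Trotter approximants $\operatorname{Tr}(e^{Y(v)/r}e^{X/r})^r$ are nonnegative combinations of exponentials of affine functions. They are therefore partition functions of diagonal pencils.

(2) By Carathéodory's theorem for cones, any such combination agrees on $\mathcal X$ with one that has at most $N$ terms. After rescaling $\mathcal X$ to integer points, each term is a Laurent monomial in positive unknowns. For rational $\lambda$, Tarski's theorem decides whether $\lambda^{-1}e^Q\le Z\le\lambda e^Q$ can be achieved. Bisection then computes the error.

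(3) On bit strings, the Hamming distance $\operatorname{dist}(v,w)$ is affine in $v$. The sum $\sum_{w\in\mathcal X}e^{Q(w)-\Lambda\operatorname{dist}(v,w)}$ tends to $e^{Q(v)}$ as $\Lambda\to\infty$.

(4) Stahl's theorem [12], after a scalar shift of $B$, states that for Hermitian $A,B$ one has $\operatorname{Tr}e^{A+tB}=\int e^{tz}d\mu(z)$ for a compactly supported positive measure $\mu$. Approximate $\mu$ by finitely supported measures. ∎

**A separation on nine points.** The multivariate analogue of Stahl's theorem is known to fail, and a $3\times3$ grid already shows this. For a diagonal pencil, $Z(v)=\sum_kc_kx_k^{v_1}y_k^{v_2}$ with $c_k>0$. Cauchy–Schwarz gives

$$\big(Z(1,1)-Z(1,0)\big)^2\le Z(2,0)\,\big(Z(0,2)-2Z(0,1)+Z(0,0)\big).$$

For the table $Q(v)=v_1^2/(3-v_2)$ on $\{0,1,2\}^2$, the function $e^Q$ violates this inequality. Yet $Q$ is the limit, as $\Lambda\to\infty$, of the merit functions of

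$$\begin{pmatrix}0&\sqrt\Lambda\,v_1\\ \sqrt\Lambda\,v_1&-\Lambda(3-v_2)\end{pmatrix}.$$

Thus $\mathrm{err}_q(Q)=0<\mathrm{err}_c(Q)$. The example also shows the difficulty ahead: diverging weights can shape the free energy while the Gibbs state barely moves.

## IV. Uncomputability in non-binary spaces

### A. Bounding the couplings

The first step is common to both main theorems. If the merit function grows no faster than a bounded coupling would allow, then the coupling can be replaced by a bounded one. The estimate does not depend on the dimension.

**Lemma 3** (Bounded couplings). *For $\eta\in(0,1]$ there is a computable $T(\eta)$ with the following property. Let $\rho$ be a full-rank state, $B$ a Hermitian matrix, and $T\ge T(\eta)$. Suppose that*

$$\ln\operatorname{Tr}e^{\ln\rho\pm TB}\le T+1$$

*for both signs. Then there is a Hermitian $B'$ with $\|B'\|\le1$ such that every state $\omega$ satisfies*

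$$|\operatorname{Tr}\omega(B-B')|\le\eta\,\big(1+D(\omega\|\rho)\big).$$

*Proof.* For $X\succeq0$, let $\Psi(X)=\operatorname{Tr}X\cdot\big(1+D(X/\operatorname{Tr}X\,\|\,\rho)\big)$, with $\Psi(0)=0$. By (3),

$$|\operatorname{Tr}XB|\le\operatorname{Tr}X+\Psi(X)/T. \tag{8}$$

The function $\Psi$ is homogeneous and convex, hence subadditive. In the other direction, the Holevo quantity of three states is at most $\ln3$, so

$$\Psi(X_1)+\Psi(X_2)+\Psi(X_3)\le(1+\ln3)\,\Psi(X_1+X_2+X_3). \tag{9}$$

*Step 1. Improving a decomposition.* Let $X$ be Hermitian, and write $X=X_+-X_-$ with arbitrary $X_\pm\succeq0$. Put $\theta=\eta/4$ and $\lambda=(1+\theta)/(1-\theta)$, and define

$$Y_\pm=\frac{\big(\sqrt{X_\pm}-\theta\sqrt{X_\mp}\big)^2}{1-\theta^2}\succeq0.$$

Expanding the squares gives $Y_+-Y_-=X$, as well as

$$Y_++Y_-=\lambda(X_++X_-)-\frac{2\theta}{1-\theta^2}\big(\sqrt{X_+}+\sqrt{X_-}\big)^2,$$

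$$Y_++Y_-=\lambda^{-1}(X_++X_-)+\frac{2\theta}{1-\theta^2}\big(\sqrt{X_+}-\sqrt{X_-}\big)^2.$$

The first identity, together with (9) and subadditivity, gives

$$\Psi(Y_+)+\Psi(Y_-)\le4\big(\Psi(X_+)+\Psi(X_-)\big),$$

because $\lambda\le5/3$. The second identity and (5) give

$$\operatorname{Tr}(Y_++Y_-)\le\lambda^{-1}\operatorname{Tr}(X_++X_-)+\frac{2\theta}{1-\theta^2}\|X\|_1.$$

Iterate this replacement $r$ times and apply (8) to the last pair. Summing the geometric series and using $\operatorname{Tr}X_\pm\le\Psi(X_\pm)$, we obtain

$$\operatorname{Tr}XB\le\frac{\|X\|_1}{1-\theta}+\Big(\lambda^{-r}+\frac{4^r}{T}\Big)\big(\Psi(X_+)+\Psi(X_-)\big).$$

Choose $r$ with $\lambda^{-r}\le\eta/4$, and set $T(\eta)=4^{r+1}/\eta$.

*Step 2. Duality.* Let $\|X\|_\Psi$ be the infimum of $\Psi(X_+)+\Psi(X_-)$ over all decompositions of $X$. This is a norm on Hermitian matrices, and Step 1 shows that

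$$\operatorname{Tr}XB\le\frac{\|X\|_1}{1-\theta}+\frac\eta2\|X\|_\Psi.$$

The right side is the support function of the sum of two dual balls, so $B$ lies in that sum. Hence $B=B_1+B_2$, where $\|B_1\|\le1/(1-\theta)$ and $|\operatorname{Tr}\omega B_2|\le\frac\eta2\Psi(\omega)$ for all states $\omega$. Take $B'=(1-\theta)B_1$, and note that $\|B_1-B'\|\le\eta/2$. ∎

### B. Three-valued inputs

**Theorem 2** (Three-valued inputs). *For every constant $c_0>0$, there is an algorithm that maps a Turing machine to a table $Q$ on a subset of $\{0,1,2\}^d$, for some $d$, such that*

- *$\mathrm{err}_q(Q)=0$ if the machine halts;*
- *$\mathrm{err}_q(Q)>c_0$ otherwise.*

The table uses small second differences to force one Gibbs state to overlap another. It uses sharp changes of slope to force two Gibbs states to be nearly orthogonal.

*Proof.* Take $G$ and $\delta$ from Lemma 2. Put $\varepsilon=\delta^2/8$ and $\eta=\delta^4/256$. Choose an integer $y=e^T$ with $T\ge\max\{T(\eta),192/\delta^4\}$.

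*Step 1. The table.* Use one input for each $i\in I$, with unit vector $\mathbf e_i$. Use one more input for each unordered pair $i\sim j$, with unit vector $\mathbf e_{ij}=-\mathbf e_{ji}$. For all $i$ and all ordered pairs $i\sim j$, prescribe:

| $v$ | $0$ | $\mathbf e_i$ | $2\mathbf e_i$ | $\mathbf e_{ij}$ | $2\mathbf e_i-\mathbf e_{ij}$ |
|---|---|---|---|---|---|
| $3e^{Q(v)}$ | $3$ | $y+2$ | $y^2+2$ | $y+1+y^{-1}$ | $2y+1$ |

Adding 1 to each pair coordinate moves all points into $\{0,1,2\}^d$.

Given a perfect colouring, take the pencil with constant term $-\ln(3m)$, slope $TP_i$ along $\mathbf e_i$, and slope $T(P_i-P_j)$ along $\mathbf e_{ij}$. It fits the table exactly.

*Step 2. Soundness.* Suppose that some pencil has error at most $\varepsilon$. Put $\rho=\rho_0$ and $\sigma_i=\rho_{\mathbf e_i}$. By (4),

$$D(\sigma_i\|\rho)\le\ln\frac{3(y^2+2)}{(y+2)^2}+4\varepsilon\le\ln3+4\varepsilon. \tag{10}$$

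Fix $i\sim j$ and let $B=(L(\mathbf e_{ij})-L(0))/T$. The table contains both $\pm\mathbf e_{ij}$, and $M(\pm\mathbf e_{ij})-M(0)\le T+2\varepsilon$. Lemma 3 therefore applies and gives a matrix $B'$.

By (2), the affine function $\phi(v)=M(\mathbf e_i)+\operatorname{Tr}\sigma_i(L(v)-L(\mathbf e_i))$ is at most $M(v)$. Therefore

$$\begin{aligned}T\operatorname{Tr}\sigma_iB&=2\phi(\mathbf e_i)-\phi(2\mathbf e_i-\mathbf e_{ij})-\phi(0)\\&\ge\ln\frac{(y+2)^2}{3(2y+1)}-4\varepsilon\ \ge\ T-\ln 6-4\varepsilon\ \ge\ T-3.\end{aligned}$$

By symmetry, $T\operatorname{Tr}\sigma_jB\le-(T-3)$. Since (10) gives $1+D(\sigma_i\|\rho)\le4$, and likewise for $j$,

$$\|\sigma_i-\sigma_j\|_1\ge\operatorname{Tr}(\sigma_i-\sigma_j)B'\ge2-\frac6T-8\eta\ge2-\frac{\delta^4}{16}.$$

By (6), $\operatorname{Tr}\sqrt{\sigma_i}\sqrt{\sigma_j}\le\delta^2/4$.

Now set $\xi_0=\sqrt\rho$ and $\xi_i=\sqrt{\sigma_i/3}$. Then $\operatorname{Tr}\xi_i\xi_j\le\delta^2/12$ for $i\sim j$. Equations (6) and (10) give $\operatorname{Tr}\xi_0\xi_i\ge e^{-2\varepsilon}/3$. Hence

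$$\Big\|\xi_0-\sum_c\xi_{x,c}\Big\|_2^2\le2-2e^{-2\varepsilon}+\frac{\delta^2}2\le\delta^2.$$

This is a $\delta$-colouring. So $\mathrm{err}_q(Q)\ge\varepsilon$ if the Turing machine does not halt.

*Step 3. Amplification.* On $\mathcal X^r$, define $Q^{(r)}(v_1,\dots,v_r)=\sum_kQ(v_k)$. In the halting case, $r$ non-interacting copies of the pencil of Step 1 fit this table exactly.

Consider the non-halting case. The vectors $(Z(v))_{v\in\mathcal X}$ of pencils form a convex cone, by direct sums and scalar shifts. Its closure misses the box $\prod_v[e^{Q(v)-\varepsilon/2},e^{Q(v)+\varepsilon/2}]$. Split a separating functional into its positive and negative parts. This gives vectors $p,q\ge0$ such that

$$\langle p,Z\rangle\le\langle q,Z\rangle\ \text{ for every pencil},\qquad\langle p,e^Q\rangle>e^{\varepsilon}\langle q,e^Q\rangle.$$

A pencil in $r$ blocks of inputs is a pencil in each block when the others are fixed. Applying the first inequality one block at a time gives $\langle p^{\otimes r},Z\rangle\le\langle q^{\otimes r},Z\rangle$.

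A pencil with error $\varepsilon'$ on $Q^{(r)}$ thus satisfies $e^{-\varepsilon'}\langle p,e^Q\rangle^r\le e^{\varepsilon'}\langle q,e^Q\rangle^r$, so $\varepsilon'>r\varepsilon/2$. Output $Q^{(r)}$ with $r>2c_0/\varepsilon$. ∎

### C. Two real inputs

The preceding construction spends one input on each projection. We now show that two inputs in total are enough.

**Theorem 3** (Two real inputs). *The error $\mathrm{err}_q$ is not computable for $d=2$, even for complete tables on square integer grids.*

Larger $d$ follows by setting the extra inputs to zero. The idea is to label each projection by a transition frequency. The first input, $t$, shifts energy levels up or down. The second input, $u$, couples them. At fourth order in $u$, each crossing of a rising level with a falling level reveals the overlap of one pair of projections.

**The test.** Fix a graph $G$. A *channel* is a pair $\alpha=(i_\alpha,b_\alpha)\in I\times\{+1,-1\}$. Give the channels distinct powers of four $h_\alpha\ge4$, and put $\ell_\alpha(t)=h_\alpha+b_\alpha t$.

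Let $\mathcal W$ be the set of symmetric matrices $W\in[0,1]^{I\times I}$ with $W_{ii}=1/3$ and with $W_{ij}=0$ for $i\sim j$. Define

$$z_0(t)=1+\frac13\sum_\alpha e^{\ell_\alpha}=:1+p_+e^t+p_-e^{-t},\qquad z_2(t)=\frac13\sum_\alpha\exp[0,\ell_\alpha],$$

$$z_4^W(t)=\frac12\sum_{\alpha,\beta}W_{i_\alpha i_\beta}\exp[0,0,\ell_\alpha,\ell_\beta].$$

Let $R=|I|$. A positive function $Z$ on $\mathbb R^2$ *passes the test* if, for some $W\in\mathcal W$ and all $t,u$,

$$|\ln Z(t,u)-\ln z_0(0)|\le|t|+R|u|, \tag{11}$$

$$\big|Z(t,u)-z_0(t)-z_2(t)u^2-z_4^W(t)u^4\big|\le z_0(t)\,(Ru)^6e^{R|u|}. \tag{12}$$

**Normal form.** A pencil $A+tB+uC$ is in *normal form* if:

- $B$ commutes with $A$ and has eigenvalues in $\{-1,0,1\}$, with spectral projections $\Pi_b$;
- $C=\sum_\alpha(C_\alpha+C_\alpha^\dagger)$, where $C_\alpha=\Pi_{b_\alpha}C_\alpha\Pi_0$ and $[A,C_\alpha]=h_\alpha C_\alpha$.

The positive semidefinite matrices $E_\alpha=C_\alpha^\dagger C_\alpha$ then commute with $A$ and are supported on $\Pi_0$. The partition function is even in $u$, and

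$$\begin{aligned}Z(t,u)={}&\sum_be^{bt}\operatorname{Tr}e^A\Pi_b+u^2\sum_\alpha\operatorname{Tr}(e^AE_\alpha)\exp[0,\ell_\alpha]\\&+u^4\Big(\frac12\sum_{\alpha,\beta}\operatorname{Tr}(e^AE_\alpha E_\beta)\exp[0,0,\ell_\alpha,\ell_\beta]+\varphi(t)\Big)+O(u^6).\end{aligned} \tag{13}$$

Here $\varphi$ is a linear combination of the functions $\exp[0,h_\alpha-h_\beta,\ell_\alpha,\ell_\alpha]$ with $\alpha\ne\beta$ and $b_\alpha=b_\beta$. It vanishes if $A$ is scalar on the range of $\Pi_0$.

To verify (13), use (7) in a common eigenbasis of $A$ and $B$. Closed walks alternate between the range of $\Pi_0$ and its complement. This gives evenness and the second-order term. A closed walk of length four visits two basis vectors $k,l$ in the range of $\Pi_0$, with $A$-eigenvalues $a_k,a_l$.

- If $a_k=a_l$, each excursion leaves and returns through one channel. These walks give the double sum.
- If $a_k\ne a_l$, each excursion uses two channels $\alpha,\beta$ of equal sign with $a_l-a_k=h_\alpha-h_\beta$. A nonzero difference of powers of four determines both powers, so both excursions use the same two channels. These walks give $\varphi$.

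**Negligible changes.** We will bring a sequence of pencils into normal form without changing the limit of its partition functions. From here on matrices depend on a sequence index, which we mostly suppress. Their sizes may vary, and "bounded" means uniformly bounded in operator norm. We assume that $\operatorname{Tr}e^A$ has a finite positive limit.

In an eigenbasis of $A$, the pair $(k,l)$ has *frequency* $\nu_{kl}=a_k-a_l$. A Hermitian matrix $X$ gives this pair the *mass*

$$\mu_X(k,l)=|X_{kl}|^2\exp[a_k,a_l].$$

The total mass is the squared Kubo–Mori norm $\partial_u^2\operatorname{Tr}e^{A+uX}|_{u=0}$. Call $X$ *negligible* if it is bounded and its total mass tends to zero.

We also use the time average

$$X^{(\tau)}=\int_0^\infty e^{-s}\,e^{i\tau sA}Xe^{-i\tau sA}\,ds,$$

whose entries are $X_{kl}/(1-i\tau\nu_{kl})$. It satisfies $\|X^{(\tau)}\|\le\|X\|$ and

$$X=X^{(\tau)}-i\tau[A,X^{(\tau)}],\qquad\operatorname{Tr}e^A(X^{(\tau)})^2\le\sum_{k,l}\mu_X(k,l)\,\frac{1+\nu_{kl}^2/12}{1+\tau^2\nu_{kl}^2}. \tag{14}$$

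The inequality follows from $\frac12(e^{a_k}+e^{a_l})=\exp[a_k,a_l]\,\frac{\nu_{kl}}2\coth\frac{\nu_{kl}}2$ and $x\coth x\le1+x^2/3$. The next lemma is proved in the Appendix.

**Lemma 4.**

*(a) If $X$ is negligible and $Y$ is Hermitian and bounded, then $\ln\operatorname{Tr}e^{A+Y+X}-\ln\operatorname{Tr}e^{A+Y}\to0$.*

*(b) Let $X$ be bounded. Suppose that, outside a set of vanishing mass, all pairs have frequency within $\eta_n\to0$ of an integer. Then $A$ can be replaced by a function $A'$ of $A$, with $\|A'-A\|\to0$, so that outside a set of vanishing mass each frequency becomes exactly that integer.*

We can now prove that the test certifies a colouring.

**Lemma 5** (Self-testing with two inputs).

*(a) If $G$ has a perfect colouring, the partition function of some pencil passes the test.*

*(b) If a pointwise limit of partition functions of pencils passes the test, then $G$ has a $\delta$-colouring for every $\delta>0$.*

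*Proof.* (a) Take the direct sum of $\mathbb C^{3m}$ with one copy of the range of $P_{i_\alpha}$ for each channel $\alpha$. Let $A+tB$ equal $-\ln(3m)$ on the first summand and $\ell_\alpha(t)-\ln(3m)$ on copy $\alpha$. Let $C_\alpha$ be $P_{i_\alpha}$, viewed as a map from the first summand to copy $\alpha$.

This pencil is in normal form, with $E_\alpha=P_{i_\alpha}$, $\varphi=0$, $\|B\|=1$ and $\|C\|^2\le2|I|\le R^2$. The norm bounds give (11). Equation (13) and the bound after (7) give (12), with $W_{ij}=\operatorname{Tr}(P_iP_j)/3m$.

(b) Let $Z_n\to Z$ pointwise, where $Z$ passes the test. We modify the pencils in three steps, always keeping the limit $Z$. The fourth step reads off the colouring.

*Step 1. The couplings are bounded.* By (11), for each fixed $T$, the matrices $B$ and $C/R$ eventually satisfy the hypothesis of Lemma 3 with $\rho=\rho_0$. Applying that lemma with $\eta_n\to0$ slowly gives $B'$ and $C'$ with $\|B'\|\le1$ and $\|C'\|\le R$.

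Fix $v=(t,u)$. By (2), used in both directions, replacing $B,C$ by $B',C'$ changes $M(v)$ by at most

$$\eta_n\,(|t|+R|u|)\,\max_\omega\big(1+D(\omega\|\rho)\big),$$

where $\omega$ ranges over the old and the new Gibbs state at $v$. By (4), both relative entropies stay bounded: the old merit functions converge, and the new ones are uniformly Lipschitz. The change therefore tends to zero.

We may thus assume $\|B\|\le1$ and $\|C\|\le R$. For bounded couplings, the bound after (7) shows that the $Z_n$ are locally uniformly bounded entire functions. By Vitali's theorem, all their derivatives converge to those of $Z$. By (12), the coefficients of $u^0,u^2,u^4$ in $Z_n$ converge to $z_0,z_2,z_4^W$. This remains true after each later modification.

*Step 2. The first coupling commutes with $A$.* Let $\bar B=B^{(1)}$. Fix $T>0$, and let $\sigma$ be the Gibbs state of $A+TB$. Then

$$\operatorname{Tr}\sigma(1-B)\to1-z_0'(T)/z_0(T)=O(e^{-T}).$$

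Since $\sigma$ commutes with $A+TB$, equation (14) and Cauchy–Schwarz give

$$|\operatorname{Tr}\sigma(B-\bar B)|=T\,\big|\operatorname{Tr}\sigma[1-B,\bar B]\big|\le2T\sqrt{2\operatorname{Tr}\sigma(1-B)}.$$

Here we used $0\preceq1-B\preceq2$. By Golden–Thompson and (2),

$$\operatorname{Tr}e^Ae^{T\bar B}\ge Z_n(T,0)\,e^{-T\operatorname{Tr}\sigma(B-\bar B)}.$$

The same argument applies to $-B$. Hence

$$\liminf_n\operatorname{Tr}e^Ae^{\pm T\bar B}\ge p_\pm e^T\big(1-O(T^2e^{-T/2})\big).$$

For $|x|\le1$, the power series of $\cosh$ gives $x^2\ge e^{-T}(e^{Tx}+e^{-Tx}-2)$. Apply this to $\bar B$ and then let $T\to\infty$:

$$\liminf_n\operatorname{Tr}e^A\bar B^2\ge p_++p_-=z_0''(0)=\lim_n\sum_{k,l}\mu_B(k,l).$$

Comparison with (14) forces

$$\sum_{k,l}\mu_B(k,l)\,\frac{\nu_{kl}^2}{1+\nu_{kl}^2}\to0.$$

So the mass of $B$ concentrates at frequency zero. After rounding $A$ by Lemma 4(b), $B$ differs negligibly from its block-diagonal part in the eigenspaces of $A$. By Lemma 4(a) we may replace $B$ by that part, which still has norm at most 1.

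Now $\operatorname{Tr}e^Ae^{tB}\to z_0(t)$. The spectral measure of $B$, weighted by $e^A$, thus converges weakly to a measure on $\{-1,0,1\}$. Rounding the eigenvalues of $B$ to this set is a negligible change, and we make it.

*Step 3. The second coupling uses only the channels.* Work in a common eigenbasis, with eigenvalues $a_k$ of $A$ and $b_k$ of $B$. By (7),

$$\partial_u^2Z_n(t,0)=\sum_{k,l}|C_{kl}|^2\int_0^1e^{s(a_k+tb_k)+(1-s)(a_l+tb_l)}\,ds=\sum_{k,l}\int e^{tz}\,d\mu_{kl}(z).$$

Here $\mu_{kl}$ is a positive measure of total mass $\mu_C(k,l)$. If $b_k=b_l$, it is an atom at $b_k$. Otherwise it has density proportional to $e^{r_{kl}z}$ between $b_k$ and $b_l$, with *rate* $r_{kl}=\nu_{kl}/(b_k-b_l)$.

The left side tends to $2z_2(t)$. So $\sum_{k,l}\mu_{kl}$ converges weakly to the measure $\mu$ with density $\frac23\sum_{r\in\Omega_+}e^{rz}$ on $(0,1)$ and $\frac23\sum_{r\in\Omega_-}e^{rz}$ on $(-1,0)$, where

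$$\Omega_\pm=\{\pm h_\alpha:b_\alpha=\pm1\}.$$

Since $\mu$ has no atoms, the pairs with $b_k=b_l$ have vanishing total mass.

Let $\pi(r)=\prod_{r'\in\Omega_+}(r-r')^2$, and let $\chi\ge0$ be smooth with compact support in $(0,1)$. Integration by parts gives

$$\sum_{b_k\ne b_l}\pi(r_{kl})\int\chi\,d\mu_{kl}=\sum_{k,l}\int\pi(-\partial_z)\chi\,d\mu_{kl}\ \longrightarrow\ \int\pi(-\partial_z)\chi\,d\mu=0.$$

All terms on the left are nonnegative. Fix $\eta\in(0,1)$. Pairs whose rate is farther than $\eta$ from $\Omega_+$ therefore put vanishing mass on every compact subset of $(0,1)$. As $\mu$ has no atoms, they put vanishing mass on $[0,1]$. The same holds for $\Omega_-$ and $[-1,0]$.

Next consider pairs with $\{b_k,b_l\}=\{-1,1\}$. Those with rate far from both $\Omega_+$ and $\Omega_-$ have vanishing mass. A rate within $\eta$ of $\Omega_+$ is bounded, so such a pair puts at least a fixed fraction of its mass on $[-1,0]$. Its rate is also far from $\Omega_-$, so these pairs have vanishing mass too. Rates near $\Omega_-$ are treated symmetrically.

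Let $\eta\to0$ slowly. Outside a set of vanishing mass, and up to exchanging $k$ and $l$, every pair has $b_l=0$, $b_k=b_\alpha$ and $|\nu_{kl}-h_\alpha|\le\eta_n$ for some channel $\alpha$.

Round $A$ by Lemma 4(b), which preserves $[A,B]=0$. Let $C_\alpha$ be the part of $\Pi_{b_\alpha}C\Pi_0$ with frequency exactly $h_\alpha$. It is a sum of blocks of $C$ with mutually orthogonal domains and mutually orthogonal ranges, so $\|C_\alpha\|\le R$. The remainder $C-\sum_\alpha(C_\alpha+C_\alpha^\dagger)$ is negligible, and we drop it. The pencils are now in normal form.

*Step 4. Reading off the overlaps.* The functions of $t$ in (13) lie in a fixed finite-dimensional space. On this space, pointwise convergence implies convergence of every linear functional. Each of its elements has a unique expression $r_-(t)e^{-t}+r_0(t)+r_+(t)e^t$ with rational functions $r_-,r_0,r_+$. Modulo rational functions, for $\alpha\ne\beta$,

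$$\exp[0,\ell_\alpha]\equiv\frac{e^{\ell_\alpha}}{\ell_\alpha},\qquad\exp[0,0,\ell_\alpha,\ell_\alpha]\equiv e^{\ell_\alpha}\Big(\frac1{\ell_\alpha^2}-\frac2{\ell_\alpha^3}\Big),$$

$$\exp[0,0,\ell_\alpha,\ell_\beta]\equiv\frac{e^{\ell_\alpha}}{\ell_\alpha^2(\ell_\alpha-\ell_\beta)}+\frac{e^{\ell_\beta}}{\ell_\beta^2(\ell_\beta-\ell_\alpha)},$$

and, when $b_\alpha=b_\beta$,

$$\exp[0,h_\alpha-h_\beta,\ell_\alpha,\ell_\alpha]\equiv e^{\ell_\alpha}\Big(\frac1{\ell_\alpha\ell_\beta}-\frac1{\ell_\alpha^2\ell_\beta}-\frac1{\ell_\alpha\ell_\beta^2}\Big).$$

For channels of equal sign, $\ell_\alpha-\ell_\beta$ is a nonzero constant. The possible poles are thus the points $-b_\alpha h_\alpha$ and the crossings $(h_\beta-h_\alpha)/2$ with $b_\alpha=1$, $b_\beta=-1$. By uniqueness of base-four expansions, these points are all distinct.

At fourth order, a triple pole at $-b_\alpha h_\alpha$ therefore comes only from the term $\operatorname{Tr}e^AE_\alpha^2$. A pole at a crossing comes only from the corresponding term $\operatorname{Tr}e^AE_\alpha E_\beta$. Comparing (13) with $z_0$, $z_2$ and $z_4^W$ yields

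$$\operatorname{Tr}e^A\Pi_0\to1,\qquad\operatorname{Tr}e^AE_\alpha\to\tfrac13,\qquad\operatorname{Tr}e^AE_\alpha^2\to\tfrac13,\qquad\operatorname{Tr}e^AE_{(i,+1)}E_{(j,-1)}\to W_{ij}.$$

Put $\xi_0=e^{A/2}\Pi_0$, $\xi_i=e^{A/2}E_{(i,+1)}$ and $\xi_i'=e^{A/2}E_{(i,-1)}$. These matrices are positive semidefinite, because their factors commute. We have

$$\|\xi_i-\xi_i'\|_2^2\to\tfrac13+\tfrac13-2W_{ii}=0,$$

so $\operatorname{Tr}\xi_i\xi_j\to W_{ij}$. This limit is zero for $i\sim j$. Finally, $\|\xi_0\|_2\to1$ and

$$\Big\|\xi_0-\sum_c\xi_{x,c}\Big\|_2^2\to1-2+1=0.$$

Dividing by $\|\xi_0\|_2$ gives $\delta$-colourings with $\delta\to0$. ∎

*Proof of Theorem 3.* Suppose that $\mathrm{err}_q$ is computable on square integer grids, and hence by rescaling on square rational grids. Given a Turing machine, take $G$ from Lemma 2. Let $\mathcal X_1\subset\mathcal X_2\subset\cdots$ be a computable sequence of square grids with union $\mathbb Q^2$.

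Consider the tables $Q$ on $\mathcal X_n$ for which $e^Q$ satisfies (11). For $W\in\mathcal W$, let $\operatorname{viol}(Q,W)\ge0$ be the largest amount by which $e^Q$ violates (12) on $\mathcal X_n$. Set

$$\zeta_n=\min_{Q,W}\big[\mathrm{err}_q(Q)+\operatorname{viol}(Q,W)\big].$$

This minimizes a computable function with a known Lipschitz bound over a box with computable endpoints. So $\zeta_n$ is computable.

If the Turing machine halts, every $\zeta_n$ is zero by Lemma 5(a).

Conversely, suppose that every $\zeta_n$ is zero. Take minimizers $(Q_n,W_n)$, and pencils with error at most $1/n$ on $Q_n$. Along a subsequence, $W_n$ converges and the merit functions converge at every rational point. These functions are convex by (2), so they converge everywhere to a continuous limit. The limiting partition function passes the test. By Lemma 5(b) and Lemma 2, the Turing machine halts.

Searching for an $n$ with $\zeta_n>0$ would thus recognize exactly the non-halting Turing machines, which is impossible. ∎

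### D. The number of hidden units

**Corollary 1.** *Fix any $c_0>0$.*

1. *Among tables with three-valued inputs and $\mathrm{err}_q(Q)=0$, no computable function of $Q$ bounds the number of hidden units needed to reach error $c_0$.*
2. *For $d=2$, no computable function of $(Q,\varepsilon)$ bounds the number of hidden units needed to reach error $\mathrm{err}_q(Q)+\varepsilon$.*
3. *Some table with three-valued inputs has $\mathrm{err}_q(Q)=0$, while every DBM and every semi-transverse QBM has error above $c_0$.*

*Proof.* First, the optimal error for a given number of hidden units is computable. A constant merit function has error $\max|Q|$, so only machines with error at most $\max|Q|+1$ matter. For these, $Z$ has a known positive lower bound on $\mathcal X$, and the eigenvalues of $-H(v)$ lie in a known half-line $(-\infty,\lambda]$. On that half-line, the exponential can be approximated uniformly by piecewise linear functions with rational data. Eigenvalues are semialgebraic functions of the weights, so Tarski's theorem applies.

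A bound as in (1) would therefore decide the problem of Theorem 2 with gap $c_0+1$. A bound as in (2) would contradict Theorem 3. If (3) failed, computing $\mathrm{err}_c$ by Theorem 1 would again decide the problem of Theorem 2 with gap $c_0+1$. ∎

## V. Conclusion and Outlook

On non-binary inputs, the semi-transverse QBMs of [5] have exactly the error floor of classical machines. Couplings $\sigma^x\sigma^x$ between hidden units can lower this floor by an arbitrarily large amount. The new floor cannot be computed, and neither can the size at which a machine comes close to it. This holds from three values per input, and from two real inputs, onward. Lemma 5 can also be read physically: the equilibrium response of an unknown system to two external fields can certify an approximate quantum colouring of any given graph.

These are worst-case statements about representation, and the hard tables are built for the purpose. They leave open whether a transverse field helps with training, with sampling, or with the number of parameters. They also use a fixed temperature in the free energy, as in [5]. Any other fixed temperature only rescales the table, but if the temperature is trainable and may tend to zero, classical models already approximate all convex functions [11].

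Two questions remain open. Theorem 3 is proved by compactness and gives no fixed gap, so it does not exclude an algorithm that is accurate to within some constant on two-input tables. We also do not know the smallest fixed grid, if there is one, on which $\mathrm{err}_q$ is an uncomputable function of the table values.

## Appendix: Deferred theorems and derivations

**Proof of Lemma 1.** Every machine is a pencil, and every classical machine is a diagonal pencil. For the converse we use a standard penalty limit. If $X\succeq0$, then as $\Lambda\to\infty$, $\operatorname{Tr}e^{Y-\Lambda X}$ tends to the trace of the exponential of the compression of $Y$ to $\ker X$.

We may assume that the pencil is real. Its usual real form of twice the size doubles every multiplicity, and subtracting $\ln2$ corrects for this.

Next we make the input couplings diagonal by a Naimark dilation. Write $B_j=O_j^{\mathsf T}\Delta_jO_j$, with $O_j$ orthogonal and $\Delta_j$ diagonal. Let $U$ be the isometry obtained by stacking the $d$ blocks $O_j/\sqrt d$. Let $\widetilde B_j$ have $d\Delta_j$ as its $j$-th diagonal block and zeros elsewhere. Then $U^{\mathsf T}\widetilde B_jU=B_j$. The pencil

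$$\widetilde L(v)=UAU^{\mathsf T}+\sum_jv_j\widetilde B_j-\Lambda(1-UU^{\mathsf T})$$

therefore reproduces $Z$ as $\Lambda\to\infty$. Its off-diagonal entries do not depend on $v$.

Finally, use one hidden unit per basis vector, put $n_k=(1-\sigma^z_k)/2$, and set

$$-H(v)=\sum_k\widetilde L_{kk}(v)\,n_k+\sum_{k<l}\widetilde L_{kl}\,\sigma_k^x\sigma_l^x-\Lambda'\Big(\sum_kn_k-1\Big)^2.$$

This has the form (1), and its compression to the one-excitation subspace is $\widetilde L(v)$. Let $\Lambda'\to\infty$. For a diagonal pencil only this last step is needed, and it produces a classical machine. ∎

**Theorem 4** (Ji et al. [13]; Harris [14]; Culf and Mastel [15]). *There is an algorithm that maps a Turing machine to a graph $G$ and a rational $\kappa\in(0,1)$ such that:*

1. *If the machine halts, there are finite-dimensional projections with $\sum_cP_{x,c}=1$ for all $x$ and $P_iP_j=0$ for all $i\sim j$.*
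2. *Otherwise, for every finite-dimensional bipartite state $\psi$ and all local POVMs $\{F_{x,c}\}_c$ and $\{F'_{x,c}\}_c$, there are $i\sim j$ with $\langle\psi|F_i\otimes F'_j|\psi\rangle>\kappa$.*

The references establish the gap for synchronous strategies in the 3-colouring game; see Theorems 5.13 and 6.4 of [14]. Part 2 follows by the rounding of almost synchronous strategies [22], in the form quoted as Theorem 2.1 of [15]. If every forbidden outcome has probability at most $\kappa$, the strategy passes both the edge test and the equal-question test with probability at least $1-6\kappa$. The synchronous value is then at least $1-O(\kappa^{1/4})$.

**Proof of Lemma 2.** Take $G$ and $\kappa$ from Theorem 4, and let $\delta=(\kappa/9)^2$. In the halting case, take the direct sum of the projections over the three cyclic shifts of the colours. This equalizes their ranks and gives a perfect colouring.

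Now suppose that $G$ has a $\delta$-colouring, and put $\Xi_x=\sum_c\xi_{x,c}$. Let

$$F_{x,c}=\Xi_x^{-1/2}\,\xi_{x,c}\,\Xi_x^{-1/2}$$

be the square-root measurement, with the kernel of $\Xi_x$ assigned to $c=1$. By (5), $\|\xi_0^{1/2}-\Xi_x^{1/2}\|_4\le\sqrt\delta$. Also $\|\xi_0^{1/2}\|_4=1$ and $\|\Xi_x^{1/2}\|_4\le\sqrt2$. Hölder's inequality gives

$$\big\|\xi_0^{1/2}F_i\,\xi_0^{1/2}-\xi_i\big\|_2\le(1+\sqrt2)\sqrt\delta.$$

Since $\|\xi_0^{1/2}F_i\xi_0^{1/2}\|_2\le1$ and $\|\xi_i\|_2\le2$, it follows for $i\sim j$ that

$$\operatorname{Tr}(\xi_0F_i\,\xi_0F_j)\le\delta+3(1+\sqrt2)\sqrt\delta\le9\sqrt\delta=\kappa.$$

The left side equals $\langle\psi|F_i\otimes F_j^{\mathsf T}|\psi\rangle$, where $\psi$ is the vectorization of $\xi_0$. By Theorem 4, the Turing machine halts. ∎

**Proof of Lemma 4.** (a) By (2), it suffices to show that $\operatorname{Tr}\omega X\to0$ whenever $\omega$ is the Gibbs state of $A+Y$ with $Y$ bounded. We then apply this to both $Y$ and $Y+X$.

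Let $\rho$ be the Gibbs state of $A$, so that $D(\omega\|\rho)\le2\|Y\|$. Fix $\tau\in(0,1]$. By (14), $\operatorname{Tr}\rho(X^{(\tau)})^2\to0$. For each real $\lambda$, equation (3) and Golden–Thompson give

$$\lambda\operatorname{Tr}\omega X^{(\tau)}\le2\|Y\|+\ln\operatorname{Tr}\rho\,e^{\lambda X^{(\tau)}}=2\|Y\|+o(1).$$

Since $\lambda$ is arbitrary, $\operatorname{Tr}\omega X^{(\tau)}\to0$. As $\omega$ commutes with $A+Y$, equation (14) also gives

$$\big|\operatorname{Tr}\omega(X-X^{(\tau)})\big|=\tau\,\big|\operatorname{Tr}\omega[Y,X^{(\tau)}]\big|\le2\tau\|X\|\|Y\|.$$

Letting $\tau\to0$ proves the claim.

(b) We use the familiar device of rounding to a randomly shifted grid. Choose integers $N_n\to\infty$ with $N_n\eta_n\to0$. Set $A'=\lfloor N_nA+\theta\rfloor/N_n$, with $\theta$ uniform in $[0,1)$. Then $\|A'-A\|\le1/N_n$, and each mass changes by a factor between $e^{-1/N_n}$ and $e^{1/N_n}$.

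A frequency within $\eta_n$ of an integer becomes exactly that integer, except with probability at most $N_n\eta_n$. The total mass of $X$ is bounded, so the expected mass of the exceptions tends to zero. For each $n$, fix a value of $\theta$ that does at least as well as the average. ∎
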